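\documentclass[10pt,reqno]{amsart}

\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ol}{\overline}
\newcommand{\wt}{\widetilde}

\allowdisplaybreaks

\title{A short proof of the extreme eigenvalue bounds for the Gram matrix of physics-informed neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Jin and Wu recently bounded the extreme eigenvalues of the infinite differential neural tangent kernel matrix for the Dirichlet problem of the Poisson equation and bias-free two-layer RePU networks. We give a short proof of these bounds that uses no spherical harmonics. The main step is to test the matrix against cubes of Lagrange polynomials, which are exactly biorthogonal to the interior and boundary conditions. For $N$ sampling points that are $\delta$-separated and a fixed RePU order $s$, this bounds the smallest eigenvalue from below by a multiple of $(\delta^2/\log 2N)^{s-1/2}$, uniformly in the dimension $d\geq2$. The known lower bound follows with its explicit constant. We also show that the printed upper bound on the smallest eigenvalue needs two corrections, and we prove it in the corrected form.
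\end{abstract}

\maketitle

\section{Introduction}

A physics-informed neural network (PINN) \cite{Raissi} is trained to satisfy a differential equation and its boundary condition at finitely many points. For wide networks, gradient training is described by the differential neural tangent kernel (DNTK), which is the neural tangent kernel (NTK) \cite{Jacot} with differential operators applied to its arguments. The smallest eigenvalue of the resulting Gram matrix controls the decay rate of the loss, and the largest one limits the step size.

Jin and Wu \cite[Theorems 1 and 2]{JW} bounded both eigenvalues explicitly for the Poisson equation and two-layer networks with the rectified power unit (RePU) activation. Their central result is the lower bound on the smallest eigenvalue. Its proof expands the features in spherical harmonics. It uses the addition, Funk--Hecke and Rodrigues formulas, a decay estimate for Legendre polynomials that requires $d\geq3$, and Stirling estimates for the coefficients and for the dimensions of the spaces of harmonics.

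In this work, we replace this analysis by an interpolation argument. For separated points, Gershgorin's theorem provides Lagrange polynomials $\ell_i$ of low degree and bounded norm. The cube $\ell_i^3$ vanishes to third order at all other points, so both the Laplacian and the boundary operator annihilate it there. Thus no off-diagonal entry that involves a derivative has to be computed or estimated. Parseval's identity for Hermite polynomials then gives a lower bound that is stronger than the one in \cite{JW} and holds for all $d\geq2$ and $s\geq3$. The other three bounds follow from one inequality for homogeneous functions. We recover all the constants of \cite{JW}; see Theorems \ref{T:min} and \ref{T:max}. The statement of \cite[Theorem 1(ii)]{JW} is altered in two places, where we show by counterexamples that it does not hold as printed; see Remark \ref{R:corr}.

We next describe related work and the origin of the ingredients. For the NTK, Karhadkar et al.\ \cite{KMM} used spherical harmonics to treat separated data. The alternative of expanding the kernel in Hermite polynomials \cite{DFS} and studying tensor powers of the data, typically by Gershgorin's theorem, is well established \cite{OS,PSG,NMM}. The closest result of this type is due to Becchetti et al.\ \cite{BRS}, who sum the tail of the expansion for all RePU orders, following \cite{PSG} and work of Song cited there. These results concern function values only, and we borrow their starting point. Powers of Lagrange polynomials are classical in Hermite interpolation \cite{Davis}, and interpolants of small norm are a standard way to bound the smallest singular value of a Vandermonde matrix \cite{KN,FY}. Our contribution is to combine these devices so that the derivatives cost only a constant factor in the degree and in the norm (Lemma \ref{L:dual}). For the other three bounds, we keep the test vectors and the polar decomposition of \cite{JW}.

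Other results on kernels with derivative data have different settings. Cocola and Hand \cite{CH} consider first order directional derivatives for ReLU networks. Lyu \cite{Lyu} gives rank criteria for positivity under general linear constraints, and a lower bound in terms of features at finitely many parameter values. Jin and Wu \cite{JWsym} study the eigenvalue decay of integral operators induced by the DNTK. We know of no proof of the bounds in \cite{JW} other than the original one.

Section \ref{S:DNTK} recalls the kernel and the matrix, Section \ref{S:bounds} states the results, and Section \ref{S:proofs} contains the proofs. We write $[n]=\{1,\ldots,n\}$ and $\ol x=x/|x|$. For vectors and tensors alike, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are the Euclidean inner product and norm. All expectations are over $u=(u_1,\ldots,u_d)\sim\mathcal N(0,I_d)$, and $(-1)!!=0!!=1$.

\section{The DNTK and infinite Gram matrix}\label{S:DNTK}

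\subsection{Differential neural tangent kernel}
For an integer $k\geq0$, let $\sigma_k(t)=t^k$ for $t>0$ and $\sigma_k(t)=0$ otherwise. Fix integers $d\geq2$ and $s\geq3$. Consider the network $f(x;\theta)=d_1^{-1/2}W^{(2)}\sigma_s(W^{(1)}x)$ on $\R^d$, of width $d_1$ and with independent standard Gaussian weights. Let $\cA$ and $\cB$ be linear differential operators of order at most two, acting on $x$ and $y$, respectively. The infinite DNTK is the limit of $\langle\nabla_\theta\cA f(x;\theta),\nabla_\theta\cB f(y;\theta)\rangle$ as $d_1\to\infty$, namely
\begin{equation}\label{E:DNTK}
\Theta_f^\infty(x^{\cA},y^{\cB})
=\E\Big[\cA\sigma_s(u^\top x)\,\cB\sigma_s(u^\top y)
+\big\langle\cA\big(\sigma_s'(u^\top x)x\big),\cB\big(\sigma_s'(u^\top y)y\big)\big\rangle\Big].
\end{equation}
We take \eqref{E:DNTK} as the definition, and refer to \cite[Section 2]{JW} for its background.

\subsection{Gram matrix induced by the DNTK}
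For the Dirichlet problem of the Poisson equation in a domain $\Omega\subset\R^d$, the sample $X=\{x_i\}_{i=1}^N$ consists of $N_1\geq1$ points of $\Omega$, followed by $N_2=N-N_1\geq1$ points of $\partial\Omega$. We take the points to be nonzero, since the origin would only contribute a zero row and column. Let $\cA_i=\Delta$ for $i\leq N_1$, and let $\cA_i$ be the identity for $i>N_1$. Up to the diagonal scaling by the loss weights, which is also omitted in \cite{JW}, the infinite Gram matrix is
\[
\Theta:=\Theta_f^\infty(X)=\big[\Theta_f^\infty(x_i^{\cA_i},x_j^{\cA_j})\big]_{i,j\in[N]}.
\]

\section{Bounds on the extreme eigenvalues}\label{S:bounds}

The lower bound on the smallest eigenvalue depends on the following condition.

\begin{definition}
The set $X$ is \emph{$\delta$-separated}, with $0<\delta\leq1$, if $\langle\ol x_i,\ol x_j\rangle^2\leq1-\delta^2$ whenever $i\neq j$.
\end{definition}

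All four bounds start from one representation of $\Theta$. Let $\cH$ be the Gaussian Sobolev space with the norm $\|F\|_{\cH}^2=\E[F(u)^2+|\nabla F(u)|^2]$. Since $\sigma_s'(u^\top x)x=\nabla_u\sigma_s(u^\top x)$, formula \eqref{E:DNTK} gives, for $w\in\R^N$,
\begin{equation}\label{E:Gram}
w^\top\Theta w=\Big\|\sum_{i=1}^Nw_iF_i\Big\|_{\cH}^2,
\qquad F_i(u):=\cA_i\sigma_s(u^\top x)\big|_{x=x_i}.
\end{equation}
With $\varphi_{k,a}(u):=|u|^{s-k}\sigma_k(u^\top a)$, the features are
\begin{equation}\label{E:feature}
F_i=\beta_i\varphi_{k_i,\ol x_i},\qquad
(k_i,\beta_i)=\begin{cases}(s-2,\ s(s-1)|x_i|^{s-2}),& i\leq N_1,\\ (s,\ |x_i|^s),& i>N_1.\end{cases}
\end{equation}
As in \cite{JW}, let $b_s(X)=\min_i\beta_i$ and $B_s(X)=\max_i\beta_i$.

\begin{theorem}[Bounds on the smallest eigenvalue]\label{T:min}
Let $d\geq2$ and $s\geq3$.
\begin{itemize}
\item[{\rm(i)}] Suppose that $X$ is $\delta$-separated, and let $n_0=\max\{s,\,2+6\delta^{-2}\log(2N)\}$. Then
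\begin{equation}\label{E:new}
\lambda_{\min}(\Theta)\geq\frac{\Gamma(s-1)^2}{18}\,b_s^2(X)\sum_{j=0}^\infty(n_0+2j)^{-s-\frac12}.
\end{equation}
In particular, if $d\geq3$ and $s\leq n_1-5$, where
$n_1=1+\frac4{\delta^2}\big[\frac{2N}{\sqrt\pi}\Gamma(\frac{d-1}2)\big]^{\frac2{d-2}}$, then
\begin{equation}\label{E:JW}
\lambda_{\min}(\Theta)\geq\frac{2^{s+d+2}}{e\pi^2}\frac{\Gamma(s-1)^2\Gamma(s+\frac d2)\Gamma(\frac d2)}{\Gamma(d-1)}
\frac{b_s^2(X)}{(n_1+s+d)^{s+2}n_1^s}.
\end{equation}
\item[{\rm(ii)}] Let $\epsilon_x$ and $\epsilon_y$ be the minima of $|\ol x_i-\ol x_j|$, $i\neq j$, over the interior points and over the boundary points, respectively {\rm(}with $\min\emptyset=\infty${\rm)}. Then
\begin{align*}
\lambda_{\min}(\Theta)\leq\min\bigg\{&\frac{2^ss}{\sqrt\pi}\frac{\Gamma(s+\frac d2)\Gamma(s-\frac32)}{\Gamma(s-2+\frac d2)}b_s^2(X),\\
&2^{s+2}(s-2)^2\frac{\Gamma(s+\frac d2)}{\Gamma(\frac d2)}B_s^2(X)\epsilon_x^2,\quad
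2^{s+1}s^2\frac{\Gamma(s+\frac d2)}{\Gamma(\frac d2)}B_s^2(X)\epsilon_y^2\bigg\},
\end{align*}
where $\epsilon_x^2$ is to be replaced by $\epsilon_x$ if $s=3$.
\end{itemize}
\end{theorem}

\begin{remark}\label{R:rate}
Inequality \eqref{E:JW} is \cite[Theorem 1(i)]{JW}, and it follows from the term $j=0$ of \eqref{E:new} alone. Comparison with an integral shows that the full sum is at least $n_0^{1/2-s}/(2s-1)$. For fixed $N$, $d$ and $s$, both $n_0$ and $n_1$ are of order $\delta^{-2}$. Hence \eqref{E:new} is of order $\delta^{2s-1}$, while \eqref{E:JW} is of order $\delta^{4s+4}$. The exponent $2s-1$ is optimal; see Remark \ref{R:examples}(c).
\end{remark}

\begin{remark}\label{R:corr}
Part (ii) differs from \cite[Theorem 1(ii)]{JW} in two respects. First, the statement there defines $\epsilon_x$ and $\epsilon_y$ by distances between points, whereas its proof uses distances between directions, as we do. Second, it asserts the factor $\epsilon_x^2$ also for $s=3$, where the proof applies a Lipschitz estimate to the discontinuous function $\sigma_0$. Neither change can be avoided by enlarging the constants; see Remark \ref{R:examples}(a) and (b).
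\end{remark}

\begin{theorem}[Bounds on the largest eigenvalue]\label{T:max}
For $d\geq2$ and $s\geq3$,
\[
\frac{2^{s-1}}{\sqrt\pi}\Gamma\Big(s+\frac12\Big)B_s^2(X)\leq\lambda_{\max}(\Theta)\leq
\frac{2^{s-1}s^2}{\sqrt\pi}\frac{\Gamma(s+\frac d2)\Gamma(s-\frac52)}{\Gamma(s-2+\frac d2)}NB_s^2(X).
\]
\end{theorem}

This is \cite[Theorem 2]{JW} without change.

\section{The proofs of Theorems \ref{T:min} and \ref{T:max}}\label{S:proofs}

\subsection{Preliminaries on Gaussian integrals}
We use the Gaussian moments
\begin{equation}\label{E:moments}
m_k:=\E|u|^{2k}=\prod_{j=0}^{k-1}(d+2j)=2^k\frac{\Gamma(k+\frac d2)}{\Gamma(\frac d2)},\qquad
\mu_k:=\E\sigma_k(u_1)^2=\frac{(2k-1)!!}2=\frac{2^{k-1}}{\sqrt\pi}\Gamma\Big(k+\frac12\Big).
\end{equation}
The Hermite polynomials are defined by $e^{u^\top z-|z|^2/2}=\sum_\alpha H_\alpha(u)z^\alpha/\alpha!$. They form an orthogonal basis of the Gaussian $L^2$ space, with $\E H_\alpha^2=\alpha!$ \cite[Chapter 1]{Bogachev}. For $F\in\cH$, let
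\[
\wt F(z):=\E F(u+z)=\E\big[F(u)e^{u^\top z-|z|^2/2}\big].
\]
Then $\partial^\alpha\wt F(0)=\E[FH_\alpha]$. A derivative $\partial^\alpha$ of order $n$ occurs $n!/\alpha!$ times in the tensor $\nabla^n$, so Parseval's identity reads $\E F^2=\sum_n|\nabla^n\wt F(0)|^2/n!$. Adding the same identity for $\partial_1F,\ldots,\partial_dF$ gives
\begin{equation}\label{E:Parseval}
\|F\|_{\cH}^2=\sum_{n=0}^\infty\frac{n+1}{n!}\,|\nabla^n\wt F(0)|^2.
\end{equation}

\subsection{Lower bound on the smallest eigenvalue}
Let $\psi(t)=\E\sigma_s(u_1+t)$. Then $\E\sigma_s((u+z)^\top x)=|x|^s\psi(z^\top\ol x)$, which is smooth in $(x,z)$ for $x\neq0$. Since $\sigma_s\in C^2$ has derivatives of polynomial growth, $\cA_i$ commutes with this expectation. Thus \eqref{E:Gram} and \eqref{E:Parseval} yield
\begin{equation}\label{E:series}
w^\top\Theta w=\sum_{n=0}^\infty c_n\Big|\sum_{i=1}^Nw_i\cA_i\Phi_n(x_i)\Big|^2,\qquad
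c_n:=\frac{n+1}{n!}\psi^{(n)}(0)^2,\quad\Phi_n(x):=|x|^s\,\ol x^{\otimes n}.
\end{equation}
The coefficients can be read off from $\psi^{(s+1)}(t)=s!\,(2\pi)^{-1/2}e^{-t^2/2}$. For $n=s+1+2j$ with $j\geq0$, we get
\begin{equation}\label{E:cn}
c_n=\frac{(s!)^2}{2\pi}\,\frac{(2j-1)!!}{(2j)!!}\,\frac{n+1}{n(n-1)\cdots(n-s)}
\geq\frac{(s!)^2}9(n-1)^{-s-\frac12},
\end{equation}
by Wallis' inequality $(2j-1)!!/(2j)!!\geq(4j+1)^{-1/2}$, together with $4j+1\leq2(n-1)$ and $2\sqrt2\,\pi<9$.

The next lemma is the main step of the proof.

\begin{lemma}\label{L:dual}
Let $r\geq1$ be an integer such that $|\langle\ol x_i,\ol x_j\rangle|^r\leq\frac1{2N}$ for all $i\neq j$. Then for all $n\geq3r+2$ and $w\in\R^N$,
\[
\Big|\sum_{i=1}^Nw_i\cA_i\Phi_n(x_i)\Big|^2\geq\frac{b_s^2(X)}{2s^2(s-1)^2}|w|^2.
\]
\end{lemma}

\begin{proof}
The tensors $\ol x_i^{\otimes r}$ have the Gram matrix $G=[\langle\ol x_i,\ol x_j\rangle^r]$, and $G\succeq\frac12I$ by Gershgorin's theorem. The dual tensors $L_i=\sum_j(G^{-1})_{ij}\ol x_j^{\otimes r}$ have the Gram matrix $G^{-1}\preceq2I$, that is,
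\begin{equation}\label{E:Bessel}
\Big|\sum_it_iL_i\Big|^2\leq2|t|^2\quad\text{for all }t\in\R^N.
\end{equation}
They define Lagrange polynomials $\ell_i(x)=\langle L_i,x^{\otimes r}\rangle$, with $\ell_i(\ol x_i)=1$ and $\ell_i(\ol x_j)=0$ for $j\neq i$.

Let $v_i$ be a unit vector orthogonal to $x_i$ if $i\leq N_1$, and let $v_i=\ol x_i$ if $i>N_1$. Put
$T_i=L_i^{\otimes3}\otimes v_i^{\otimes2}\otimes\ol x_i^{\otimes(n-3r-2)}$, so that
\[
P_i(x):=\langle T_i,\Phi_n(x)\rangle=\ell_i(\ol x)^3\,(v_i^\top x)^2\,|x|^{s-2}(\ol x_i^\top\ol x)^{n-3r-2}.
\]
For $j\neq i$, the factor $\ell_i(\ol x)^3$ vanishes at $x_j$ together with its first and second derivatives. Hence $\cA_jP_i(x_j)=0$. If $x_i$ is a boundary point, then $P_i(x_i)=|x_i|^s$. If $x_i$ is an interior point, then $(v_i^\top x)^2$ and its gradient vanish at $x_i$, so $\Delta P_i(x_i)=2|x_i|^{s-2}$. In both cases $\cA_iP_i(x_i)\geq2b_s(X)/(s(s-1))$. Therefore $T=\sum_iw_iT_i$ satisfies
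\[
\Big\langle T,\sum_jw_j\cA_j\Phi_n(x_j)\Big\rangle=\sum_iw_i^2\,\cA_iP_i(x_i)\geq\frac{2b_s(X)}{s(s-1)}|w|^2.
\]
Finally, write $T_i=L_i\otimes R_i$, where $|R_i|=|L_i|^2\leq2$. Applying \eqref{E:Bessel} to each coordinate of the second factor gives $|T|^2\leq2\sum_iw_i^2|R_i|^2\leq8|w|^2$. The lemma now follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of \eqref{E:new}]
Let $\Lambda=\log(2N)>1$, $M=2\Lambda/\delta^2$ and $r=\lfloor M\rfloor$. Then $r\geq M-\Lambda=\Lambda(2-\delta^2)/\delta^2$. We have $1-t\leq e^{-2t/(2-t)}$ on $[0,1]$, because $\sum_{k\geq1}t^k/k\geq\sum_{k\geq1}t^k/2^{k-1}$. Hence $(1-\delta^2)^{r/2}\leq e^{-\Lambda}=\frac1{2N}$, and Lemma \ref{L:dual} applies. In \eqref{E:series}, keep only the terms with $n\geq\max\{s+1,3r+2\}$ and $n-s$ odd. The first of them has $n-1\leq\max\{s,3r+2\}\leq n_0$. Inserting \eqref{E:cn} and Lemma \ref{L:dual} gives \eqref{E:new}.
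\end{proof}

It remains to compare two explicit numbers. The matrix plays no further role in this step.

\begin{proof}[Proof of \eqref{E:JW}]
Let $q=s+d$ and $\nu=n_1(n_1+q)/q$. By the duplication formula $\Gamma(\frac{d-1}2)\Gamma(\frac d2)=2^{2-d}\sqrt\pi\,\Gamma(d-1)$, the right-hand side of \eqref{E:JW} divided by $\Gamma(s-1)^2b_s^2(X)$ equals
\[
\frac{16}{e\pi^{3/2}}\frac{\Gamma(\frac d2)}{\Gamma(\frac{d-1}2)}\frac{m_s}{(n_1+q)^{s+2}n_1^s}
\leq\frac34\,\frac{q^{s+\frac12}}{(n_1+q)^{s+2}n_1^s}
\leq\frac{3\,\nu^{-s-\frac12}}{4(n_1+q)}\leq\frac{\nu^{-s-\frac12}}{18}.
\]
Here we used $m_s\leq q^s$ (the AM--GM inequality), $\Gamma(\frac d2)^2\leq\frac{d-1}2\Gamma(\frac{d-1}2)^2$ (log-convexity), and $n_1+q\geq14$. In view of the term $j=0$ in \eqref{E:new}, it suffices to show that $\nu\geq n_0=\max\{s,3M+2\}$. Clearly $\nu\geq n_1\geq s$.

Let $\kappa=\frac{d-2}2\geq\frac12$ and $K=n_1-1$. Stirling's bound $\Gamma(t)\geq\sqrt{2\pi}\,t^{t-1/2}e^{-t}$ for $t>0$ \cite{Jameson} and the inequality $(1+\frac1{2\kappa})^{2\kappa}\geq2$ give $\Gamma(\kappa+\frac12)\geq\sqrt\pi(\kappa/e)^\kappa$. Thus $K\geq4\kappa\delta^{-2}e^{\Lambda/\kappa-1}$. Since $e^{t-1}\geq t$ and $e^{t-1}\geq(1+t)/3$ for $t\geq0$, we obtain
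\[
K\geq2M\qquad\text{and}\qquad K\geq\tfrac23(d-2+M).
\]
The second inequality and $s\leq K-4$ imply $q\leq\frac52K-M-2$. Consequently,
\[
\nu=n_1+\frac{n_1^2}q\geq2n_1-\frac q4\geq\frac{11}8K+\frac M4+\frac52>3M+2.\qedhere
\]
\end{proof}

\subsection{Upper bound on the smallest eigenvalue}
The following inequality covers the interior and the boundary features at once.

\begin{lemma}\label{L:polar}
If $p\in\cH$ is positively homogeneous of degree $k\in[s]$, then
\[
\big\||u|^{s-k}p\big\|_{\cH}^2\leq\frac{m_s}{m_k}\Big((s-k+1)\,\E p^2+\E|\nabla p|^2\Big).
\]
\end{lemma}

\begin{proof}
Euler's identity $u^\top\nabla p=kp$ gives $|\nabla(|u|^{s-k}p)|^2=|u|^{2(s-k)}\big(|\nabla p|^2+(s^2-k^2)p^2/|u|^2\big)$. Since $|u|$ and $\ol u$ are independent, the squared norm equals
\[
\frac{m_s+(s^2-k^2)m_{s-1}}{m_k}\,\E p^2+\frac{m_{s-1}}{m_{k-1}}\,\E|\nabla p|^2.
\]
By \eqref{E:moments}, we have $(s+k)m_{s-1}\leq m_s$ and $m_{s-1}/m_{k-1}\leq m_s/m_k$.
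\end{proof}

\begin{lemma}\label{L:features}
Let $k\in\{s-2,s\}$, let $a,a'$ be unit vectors, and let $\epsilon=|a-a'|$. Then
\begin{gather}
\mu_s\leq\|\varphi_{k,a}\|_{\cH}^2\leq(s+1)C_{d,s},\qquad
C_{d,s}:=\frac{m_s\mu_{s-2}}{m_{s-2}}=\frac{2^{s-1}}{\sqrt\pi}\frac{\Gamma(s+\frac d2)\Gamma(s-\frac32)}{\Gamma(s-2+\frac d2)},\label{E:diag}\\
\|\varphi_{k,a}-\varphi_{k,a'}\|_{\cH}^2\leq\begin{cases}k^2m_s\epsilon^2,&k\geq2,\\5m_s\epsilon,&k=1.\end{cases}\label{E:diff}
\end{gather}
\end{lemma}

\begin{proof}
Note that $\E\sigma_j'(u_1)^2=j^2\mu_{j-1}\leq j\mu_j$ for $j\geq1$. Lemma \ref{L:polar} with $p=\sigma_k(u^\top a)$ therefore gives $\|\varphi_{k,a}\|_{\cH}^2\leq(s+1)m_s\mu_k/m_k=(s+1)\E\varphi_{k,a}^2$. Since $0\leq\varphi_{s,a}\leq\varphi_{s-2,a}$, we have $\mu_s\leq\E\varphi_{k,a}^2\leq C_{d,s}$. This proves \eqref{E:diag}.

Next, join $a$ to $a'$ by a unit speed great circle arc $a(t)$ of length $\vartheta\leq\pi\epsilon/2$. Let $k\geq2$. Up to an orthogonal change of the variable $u$, the derivative $\partial_t\varphi_{k,a(t)}$ is $k|u|^{s-k}p$ with $p=\sigma_{k-1}(u_1)u_2$. Here $\E p^2=\mu_{k-1}$ and $\E|\nabla p|^2\leq k\mu_{k-1}$. Moreover $m_k\geq(2k)!!\geq8k\mu_{k-1}$. By Minkowski's inequality, Lemma \ref{L:polar} and $s+1\leq\frac52k$,
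\[
\|\varphi_{k,a}-\varphi_{k,a'}\|_{\cH}^2\leq\vartheta^2k^2m_s\frac{s+1}{8k}\leq\frac{5\pi^2}{64}k^2m_s\epsilon^2\leq k^2m_s\epsilon^2.
\]
If $k=1$, then $s=3$, and we take $p=\sigma_1(u^\top a)-\sigma_1(u^\top a')$, for which $\E p^2\leq\epsilon^2$. We have $|\nabla p|=1$ where $u^\top a$ and $u^\top a'$ have opposite signs, an event of probability $\vartheta/\pi\leq\epsilon/2$. Elsewhere $|\nabla p|\leq\epsilon$. Since $\epsilon\leq2$, Lemma \ref{L:polar} gives the bound $m_3(4\epsilon^2+\epsilon/2)/d\leq5m_3\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:min}{\rm(ii)}]
By \eqref{E:feature} and \eqref{E:diag}, $\lambda_{\min}(\Theta)\leq\min_i\Theta_{ii}\leq2sC_{d,s}b_s^2(X)$, which is the first bound. Now let $i\neq j$ with $k_i=k_j=k$. In \eqref{E:Gram}, take $w_i=1/\beta_i$, $w_j=-1/\beta_j$ and all other entries zero. Then $|w|^2\geq2/B_s^2(X)$, so
\[
\lambda_{\min}(\Theta)\leq\tfrac12B_s^2(X)\,\|\varphi_{k,\ol x_i}-\varphi_{k,\ol x_j}\|_{\cH}^2.
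\]
The other two bounds follow from \eqref{E:diff}, since their constants are $4(s-2)^2m_s$ and $2s^2m_s$.
\end{proof}

\begin{remark}\label{R:examples}
The following examples justify Remarks \ref{R:rate} and \ref{R:corr}. They are not used in the proofs.

(a) \emph{Directions cannot be replaced by points in the definition of $\epsilon_x$ or $\epsilon_y$.} Fix pairwise non-parallel directions, with $N_1,N_2\geq2$. Let $\Omega$ be the ball of radius $\rho\leq1$ about the origin, and choose the lengths of the interior points so that all $\beta_i$ equal $\rho^s$. By \eqref{E:feature} and \eqref{E:new}, the ratio $\lambda_{\min}(\Theta)/B_s^2(X)$ is positive and independent of $\rho$. However, all distances $|x_i-x_j|$ tend to zero with $\rho$.

(b) \emph{For $s=3$, no bound of order $\epsilon_x^2$ holds.} Let $\Omega$ be the ball of radius $2$ about the origin, let $N_1=2$ and $|x_1|=|x_2|=1$, and let $\epsilon_x=|x_1-x_2|\to0$. Keep the points $x_i$, $i\neq2$, fixed and pairwise non-parallel. Their features are linearly independent by \eqref{E:new}, and span a fixed space $V$. The function $h=F_2-F_1$ satisfies $\E h^2=O(\epsilon_x^2)$. On the wedge $u^\top x_1>0>u^\top x_2$, whose probability is at least $\epsilon_x/(2\pi)$, we have $|\nabla h|\geq6|u|^2$. Hence $\|h\|_{\cH}^2\geq\epsilon_x$. So $h/\|h\|_{\cH}$ tends to zero in $L^2$, and thus weakly in $\cH$, and its projection onto $V$ tends to zero. For small $\epsilon_x$ and all $w$, it follows that
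\[
w^\top\Theta w\geq\frac12w_2^2\|h\|_{\cH}^2+\frac12\Big\|(w_1+w_2)F_1+\sum_{i>2}w_iF_i\Big\|_{\cH}^2\geq c\,\epsilon_x|w|^2,
\]
with $c>0$ independent of $\epsilon_x$.

(c) \emph{The power $\delta^{2s-1}$ is attained.} Let the boundary points be $e_1+j\eta e_2$, $j=0,\ldots,s$, on a flat part of $\partial\Omega$, with one fixed interior point not parallel to $e_1$. As $\eta\to0$, the separation is of order $\eta$. Consider $F(u)=\sum_j(-1)^{s-j}\binom sj\sigma_s(u_1+j\eta u_2)$. For $|u_1|>s\eta|u_2|$, it equals $0$ or $s!(\eta u_2)^s$. For $|u_1|\leq s\eta|u_2|$, we have $F=O(|\eta u_2|^s)$ and $|\nabla F|=O(|\eta u_2|^{s-1})$. Thus $\lambda_{\min}(\Theta)\leq\|F\|_{\cH}^2=O(\eta^{2s-1})$.
\end{remark}

\subsection{Lower and upper bounds on the largest eigenvalue}
Since $\Theta$ is positive semidefinite, \eqref{E:feature} and \eqref{E:diag} give
\[
\mu_sB_s^2(X)\leq\max_i\Theta_{ii}\leq\lambda_{\max}(\Theta)\leq\operatorname{tr}\Theta\leq(s+1)C_{d,s}NB_s^2(X).
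\]
The two constants in Theorem \ref{T:max} are $\mu_s$ and $s^2C_{d,s}/(s-\frac52)$. As $(s+1)(s-\frac52)\leq s^2$, the theorem follows. \qed

\end{document}
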